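# Structured perfect Bayesian equilibria in finite dynamic games: A short proof of the backward/forward construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon games with finite state, observation and action sets. Actions are public, players' states evolve independently given the actions, and each player privately observes a noisy version of its own state. Vasal and Anastasopoulos showed that if a certain backward sequence of fixed point equations has a solution, then a forward recursion turns it into a perfect Bayesian equilibrium. We give a short, self-contained proof of their theorem. We write the belief about each player as the open-loop law of that player's trajectory times a product of likelihood ratios. Under any unilateral deviation, the probability of a history then factors into the deviator's belief and a term that the deviator knows, and the equilibrium inequality is a telescoping sum. The proof uses one lemma, which concerns a single player, and needs neither backward induction nor full support of the kernels. Under the same solvability assumption, and with the original rule that a zero-probability action is uninformative, we also show that the equilibrium is sequential in the sense of Kreps and Wilson.

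## I. Introduction

People who watch each other act can learn what the others know, and the literature on herding [2], [3] shows that this learning may stop too early. In the classical models each player moves once, so equilibria are easy to compute. A player who moves repeatedly must also consider how today's action changes what others believe tomorrow. Strategies and beliefs then have to be determined together over the whole horizon.

Vasal and Anastasopoulos [1] decompose this problem over time. Each player keeps a private belief about its own state, and everyone keeps a public belief about those private beliefs. A backward recursion solves one fixed point equation for each period and public belief, and a forward recursion reads off strategies. Their main result [1, Theorem 1] is that the outcome is a perfect Bayesian equilibrium (PBE) whenever the equations can be solved.

The difficulty in proving this is that a player may deviate many times, from any history, while the public belief is updated as though it had not. The proof in [1, Appendices A–C] first establishes conditional independence under arbitrary strategies and derives the belief updates. It then proves a one-step bound, an identity between continuation expectations started at different times, and an identity for the value function. A final backward induction combines these. In this paper we replace that chain by one factorization and one sum.

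### A. Contributions

Throughout, the game is the finite game of Section II, and the backward recursion is assumed to have a solution, as in [1].

(a) We write the equilibrium beliefs on complete histories in closed form, with one formula on and off the equilibrium path. Lemma 1 shows, one player at a time, that they induce the beliefs computed by the algorithm.

(b) We deduce the theorem of [1] (Theorem 1 below), including consistency of beliefs. The optimality of the equilibrium strategy and the formula for its payoff come from the same computation, carried out under a single probability measure. We do not need the full-support assumption of [1], so the static states in that paper's own example are covered.

(c) For the off-path update of [1], we show that the same strategies and beliefs form a sequential equilibrium (Theorem 2). We have not found this stated for the construction of [1]. It is not used in proving Theorem 1.

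### B. Relevant literature

*1) Proofs of sequential decomposition:* The construction in [1] extends that of Vasal, Sinha and Anastasopoulos [4] for perfectly observed types. The closest alternative argument is due to Ouyang, Tavafoghi and Teneketzis [5], also for perfectly observed local states. They show that a player facing belief-based strategies solves a Markov decision process (MDP), and then apply dynamic programming. This view is also sketched in a remark in [1].

Tavafoghi, Ouyang and Teneketzis [6] treat more general observations through a policy-independence theorem for beliefs, a closedness theorem for best responses, and a dynamic program. Heydaribeni and Anastasopoulos [7] treat a static common state, starting from lemmas on conditional independence and belief updates. One could also invoke the one-shot deviation principle [8], after constructing consistent beliefs and proving that the value functions are the continuation payoffs.

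Our proof needs no theorem on beliefs under arbitrary profiles, no MDP theory, no one-shot deviation principle, and no separate identification of the value functions. This is the sense in which it is simpler. The models of [6], [7] include games that ours does not.

*2) Origins of the tools:* The tools we combine are classical. Reweighting a reference law by likelihood ratios is standard in filtering [9] and in static reductions of control problems [10]. Our open-loop law corresponds to the signaling-free belief of [5], which also works with beliefs on whole histories. Separating a player's own factors in the probability of a play goes back to Kuhn [11]. The telescoping step is the martingale verification argument of stochastic control [12]. Trembles of different orders of magnitude are a familiar way to produce consistent beliefs [13], [14]. No result of these works is used as a step in our proofs.

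Section II describes the game. Section III gives the construction and the main theorem, Section IV treats sequential equilibrium, and Section V concludes. The proofs are in the appendices.

## II. General model

### A. Notation

Superscripts index players and subscripts index time, with $a_{1:t}=(a_1,\dots,a_t)$. The superscript $-i$ refers to all players but $i$. Capital letters denote random variables, and $\Delta(S)$ is the set of distributions on $S$. A distribution, its marginals and its conditionals share one symbol. Every sum below has finitely many nonzero terms.

### B. Model

There are $N$ players and $T$ periods. Player $j$ has finite sets $\mathcal X^j,\mathcal W^j,\mathcal A^j$ of states, observations and actions. The initial pairs $(X_1^j,W_1^j)$ are independent across players, with laws $K_1^j(x,w)=Q_x^j(x)Q_w^j(w|x)$. Given the past and the action profile $a_t$, the next pairs are again independent, with laws

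$$K^j(x',w\,|\,x_t^j,a_t):=Q_x^j(x'|x_t^j,a_t)\,Q_w^j(w|x',a_t).\tag{1}$$

We call $z_t^j=(x_{1:t}^j,w_{1:t}^j)$ the *trajectory* of player $j$. A history is $h_t=(a_{1:t-1},z_t^1,\dots,z_t^N)$, of which player $j$ sees $h_t^j=(a_{1:t-1},w_{1:t}^j)$. Players draw their actions simultaneously and independently, according to strategies $\beta_t^j(\cdot|h_t^j)\in\Delta(\mathcal A^j)$. Player $i$ maximizes the expectation of $\sum_{t=1}^T R^i(X_t,A_t)$.

For a fixed action sequence, the *open-loop law* of the trajectory is

$$\rho_t^j(z_t^j):=K_1^j(x_1^j,w_1^j)\prod_{n=1}^{t-1}K^j(x_{n+1}^j,w_{n+1}^j\,|\,x_n^j,a_n).\tag{2}$$

The kernels may have zeros. A history with $\rho_t^j(z_t^j)=0$ for some $j$ is impossible under all strategies and is not part of the game. Thus $\rho_t^i(w_{1:t}^i)>0$ at every $h_t^i$.

### C. Solution concept: PBE

A belief system $\mu^*$ assigns to each $h_t^i$ a distribution ${}^i\mu_t^*[h_t^i]$ on the histories compatible with it. Given a pair $(\beta^*,\mu^*)$, draw $H_t$ from this distribution and let play continue according to $(\beta^i,\beta^{*,-i})$. Write $J_t^i(\beta^i;h_t^i)$ for the resulting expectation of $\sum_{n=t}^T R^i(X_n,A_n)$.

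The pair is *sequentially rational* if

$$J_t^i(\beta^{*,i};h_t^i)\ \ge\ J_t^i(\beta^i;h_t^i)\qquad\text{for all } i,\ t,\ h_t^i,\ \beta^i.\tag{3}$$

It is a *PBE* if it also meets the consistency conditions of Fudenberg and Tirole [15, p. 331]. For evolving types these take the following form.

**(C1)** *Common, independent beliefs.* There are distributions $\nu_t^j$, depending only on $a_{1:t-1}$ and with $\nu_1^j=K_1^j$, such that

$${}^i\mu_t^*[h_t^i](h_t)=\frac{\rho_t^i(z_t^i)}{\rho_t^i(w_{1:t}^i)}\prod_{j\ne i}\nu_t^j(z_t^j).\tag{4}$$

**(C2)** *No signaling of what one does not know.* The distribution $\nu_{t+1}^j$ is obtained by revising $\nu_t^j$ and then applying the kernel (1). The revision depends on $a_t$ only through $a_t^j$.

**(C3)** *Bayes' rule.* The revision is Bayesian whenever $a_t^j$ has positive probability under $\nu_t^j$ and $\beta_t^{*,j}$.

## III. A direct verification of the structured PBE

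We begin with the update functions of [1]. For a private belief $\xi\in\Delta(\mathcal X^j)$, let $q^j(w|\xi,a):=\sum_{x,x'}\xi(x)K^j(x',w|x,a)$. The private update $G^j(\xi,w,a)\in\Delta(\mathcal X^j)$ is defined by

$$\sum_x\xi(x)K^j(x',w|x,a)=q^j(w|\xi,a)\,G^j(\xi,w,a)(x'),\tag{5}$$

and is arbitrary when $q^j(w|\xi,a)=0$. It induces the kernel

$$Q^j(\xi'|\xi,a):=\sum_{w:\,G^j(\xi,w,a)=\xi'}q^j(w|\xi,a).\tag{6}$$

A public belief $\pi^j$ is a finitely supported distribution on $\Delta(\mathcal X^j)$. Given $\pi^j$, a map $\gamma^j:\Delta(\mathcal X^j)\to\Delta(\mathcal A^j)$ and an action $a^j$, put

$$p^j:=\sum_\xi\pi^j(\xi)\gamma^j(a^j|\xi),\qquad
\ell^j(\xi):=\begin{cases}\gamma^j(a^j|\xi)/p^j,&p^j>0,\\ 1,&p^j=0.\end{cases}\tag{7}$$

In both cases $\sum_\xi\pi^j(\xi)\ell^j(\xi)=1$. The public update is the distribution

$$F^j(\pi^j,\gamma^j,a)(\xi'):=\sum_\xi\pi^j(\xi)\,\ell^j(\xi)\,Q^j(\xi'|\xi,a).\tag{8}$$

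We write $\underline\pi=(\pi^j)_j$ and $\underline F=(F^j)_j$. The recursion in [1] ranges over all public beliefs. Since (8) preserves finite support, we need it only on the finitely supported ones.

*1) Backward recursion:* Set $V_{T+1}^i:=0$. For $t=T,\dots,1$ and $\sigma\in\Delta(\mathcal A^i)$, define

$$\begin{aligned}\Phi_t^i(\sigma;\underline\pi,\gamma,\xi^i):=\sum_{x,\,\xi^{-i},\,a}&\xi^i(x^i)\,\sigma(a^i)\prod_{j\ne i}\pi^j(\xi^j)\,\xi^j(x^j)\,\gamma^j(a^j|\xi^j)\\
&\times\Big[R^i(x,a)+\sum_{\xi'}Q^i(\xi'|\xi^i,a)\,V_{t+1}^i\big(\underline F(\underline\pi,\gamma,a),\xi'\big)\Big].\end{aligned}\tag{9}$$

For each $\underline\pi$, the recursion asks for a profile $\gamma=\theta_t[\underline\pi]$ such that, for all $i$ and $\xi^i$,

$$V_t^i(\underline\pi,\xi^i):=\Phi_t^i\big(\gamma^i(\cdot|\xi^i);\underline\pi,\gamma,\xi^i\big)=\max_\sigma\,\Phi_t^i(\sigma;\underline\pi,\gamma,\xi^i).\tag{10}$$

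The profile $\gamma$ inside $\underline F$ stays fixed while $\sigma$ varies.

*2) Forward recursion:* Let $\xi_1^j:=K_1^j(\cdot|w_1^j)$, and let $\pi_1^j$ be the law of $\xi_1^j$ under $K_1^j$. Along every history, set

$$\begin{aligned}\gamma_t&:=\theta_t[\underline\pi_t],&\beta_t^{*,j}(\cdot|h_t^j)&:=\gamma_t^j(\cdot|\xi_t^j),\\
\pi_{t+1}^j&:=F^j(\pi_t^j,\gamma_t^j,a_t),&\xi_{t+1}^j&:=G^j(\xi_t^j,w_{t+1}^j,a_t).\end{aligned}\tag{11}$$

The belief $\pi_t^j$ is denoted $\mu_t^{*,j}[a_{1:t-1}]$ in [1]. Let $p_t^j$ and $\ell_t^j$ be the quantities (7) evaluated at $(\pi_t^j,\gamma_t^j,a_t^j)$. They are determined by $a_{1:t}$.

We complete the construction by defining $\mu^*$ through (4), with

$$\nu_t^j(z_t^j):=\rho_t^j(z_t^j)\prod_{n=1}^{t-1}\ell_n^j(\xi_n^j).\tag{12}$$

The following lemma contains everything we need to know about these beliefs.

**Lemma 1.** Suppose the backward recursion has a solution. Fix a player $j$ and any action sequence, and omit the superscript $j$ except on actions. For every $t$:

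(a) $\rho_t(x_t,w_{1:t})=\rho_t(w_{1:t})\,\xi_t(x_t)$.

(b) $\nu_t(X_t=x,\ \Xi_t=\xi)=\pi_t(\xi)\,\xi(x)$. In particular, $\nu_t$ has total mass one.

(c) $\nu_t(z_t)\,\gamma_t(a_t^j|\xi_t)\,K(x_{t+1},w_{t+1}|x_t,a_t)=p_t\,\nu_{t+1}(z_{t+1})$.

*Proof:* See Appendix A. ∎

We can now state the theorem of Vasal and Anastasopoulos.

**Theorem 1.** In the game of Section II, suppose the backward recursion (10) has a solution. Then $(\beta^*,\mu^*)$ is a PBE. Moreover, for all $i$, $t$, $h_t^i$ and $\beta^i$,

$$J_t^i(\beta^i;h_t^i)\ \le\ V_t^i(\underline\pi_t,\xi_t^i)\ =\ J_t^i(\beta^{*,i};h_t^i).\tag{13}$$

*Proof:* Lemma 1(c) factors the law of play under any deviation, after which (10) telescopes. See Appendix B. ∎

### A. Remarks

**Remark** (agreement with the statement in [1]). By Lemma 1(a) and (b), the belief (4) gives $(X_t,\Xi_t^{-i})$ the law

$$\xi_t^i(x^i)\prod_{j\ne i}\pi_t^j(\xi^j)\,\xi^j(x^j).\tag{14}$$

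Against $\beta^{*,-i}$, future rewards depend on $h_t$ only through $h_t^i$ and $(x_t,\xi_t^{-i})$. So $J_t^i$ is the expectation appearing in [1, Theorem 1], and (3) is the inequality asserted there. Both (14) and the strategy $\beta_t^{*,i}$ depend on $h_t^i$ only through $(\underline\pi_t,\xi_t^i)$, so the equilibrium is structured.

**Remark** (zero-probability actions). We apply the case $p^j=0$ of (7) player by player. The appendix of [1] displays it for all players at once. The playerwise reading is the one required by the form $F^j(\pi^j,\gamma^j,a)$ in [1, Lemma 1], and it is explicit in [4, eq. (10)]. Ignoring everyone's action because of one player's unexpected move would in general violate (C3).

**Remark** (other off-path updates). It is noted in [1] that other updates may be used when $p^j=0$. Our proof of (13) covers any such update for which $\pi_{t+1}^j$ charges only values $\xi$ with $\rho_{t+1}^j(\Xi_{t+1}^j=\xi)>0$. This restriction is necessary for $\pi_{t+1}^j$ to come from a belief on histories. At such a step, reweight $\rho_{t+1}^j$ by a function of $\xi_{t+1}^j$ so that $\Xi_{t+1}^j$ has law $\pi_{t+1}^j$, and call the result $\nu_{t+1}^j$. At the other steps, multiply by $\ell_t^jK^j$ as before. At the modified steps Lemma 1(b) follows from (a), and (c) reads $0=0$. The proof of (13) uses nothing else about $\nu$. We do not claim (C2) or Theorem 2 for these other updates.

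## IV. Sequential equilibrium

A sequentially rational pair $(\beta^*,\mu^*)$ is a *sequential equilibrium* [13] if there are fully mixed strategy profiles converging to $\beta^*$ whose Bayesian posteriors converge to $\mu^*$. In general this asks for more than PBE, even with independent types [14]. Formula (12) makes it easy to check.

**Theorem 2.** In the game of Section II, with the update (7)–(8), suppose the backward recursion (10) has a solution. Then $(\beta^*,\mu^*)$ is a sequential equilibrium.

*Proof:* We let the players tremble much less in earlier periods than in later ones. See Appendix C. ∎

## V. Conclusion

We have reproved the backward/forward construction of [1] for finite games with public actions and conditionally independent private states. Once each belief is written as an open-loop law times likelihood ratios, a deviation changes the law of play only by a factor known to the deviator. Sequential rationality follows by summation, and the same formula gives Kreps–Wilson consistency for the original off-path update. As in [1], the results assume that the fixed point equations are solvable. We do not address existence, which can fail for belief-based equilibria in related models [16].

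## Appendix A (Proof of Lemma 1)

Parts (a) and (b) hold at $t=1$ by the definitions of $\xi_1$ and $\pi_1$. Assume they hold at $t$. By (2) and (5),

$$\begin{aligned}\rho_{t+1}(x',w_{1:t+1})&=\rho_t(w_{1:t})\sum_x\xi_t(x)K(x',w_{t+1}|x,a_t)\\
&=\rho_t(w_{1:t})\,q(w_{t+1}|\xi_t,a_t)\,\xi_{t+1}(x').\end{aligned}$$

Summing over $x'$ identifies the coefficient of $\xi_{t+1}(x')$ as $\rho_{t+1}(w_{1:t+1})$, which gives (a). Next, (12) says that

$$\nu_{t+1}(z_{t+1})=\nu_t(z_t)\,\ell_t(\xi_t)\,K(x_{t+1},w_{t+1}|x_t,a_t).\tag{15}$$

Using (b) at time $t$, then (5) and (6), and finally (8), we obtain

$$\begin{aligned}\nu_{t+1}(X_{t+1}=x',\,\Xi_{t+1}=\xi')&=\sum_\xi\pi_t(\xi)\ell_t(\xi)\sum_{w:\,G(\xi,w,a_t)=\xi'}\ \sum_x\xi(x)K(x',w|x,a_t)\\
&=\sum_\xi\pi_t(\xi)\ell_t(\xi)\,Q(\xi'|\xi,a_t)\,\xi'(x')\\
&=\pi_{t+1}(\xi')\,\xi'(x').\end{aligned}$$

This is (b) at time $t+1$.

For (c), note that $\gamma_t(a_t^j|\xi)=p_t\,\ell_t(\xi)$ whenever $\pi_t(\xi)>0$, both sides being zero if $p_t=0$. By (b), $\nu_t(z_t)>0$ implies $\pi_t(\xi_t)>0$. Multiplying (15) by $p_t$ therefore gives (c). ∎

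## Appendix B (Proof of Theorem 1)

*Sequential rationality.* Fix $i$, $t$, $h_t^i$ and $\beta^i$. Let $P$ and $\mathbb E$ refer to the play that defines $J_t^i(\beta^i;h_t^i)$.

Let $t\le n\le T$ and let $h_n$ extend $h_t^i$. Then $P(h_n)$ is the belief (4) times the action and transition probabilities of periods $t,\dots,n-1$. Group these factors by player. The transitions of player $i$ extend $\rho_t^i$ to $\rho_n^i$. For each $j\ne i$, apply Lemma 1(c) $n-t$ times. The result is

$$P(h_n)=\rho_n^i(z_n^i)\prod_{j\ne i}\nu_n^j(z_n^j)\times\left[\frac1{\rho_t^i(w_{1:t}^i)}\prod_{m=t}^{n-1}\Big(\beta_m^i(a_m^i|h_m^i)\prod_{j\ne i}p_m^j\Big)\right].\tag{16}$$

The bracket is a function of $h_n^i$. Hence, whenever $P(h_n^i)>0$, the conditional law of $H_n$ given $h_n^i$ is the belief (4) at time $n$. By Lemma 1(a) and (b), $(X_n,\Xi_n^{-i})$ then has the law (14) at time $n$.

Still conditioning on $h_n^i$, the actions are drawn from $\sigma:=\beta_n^i(\cdot|h_n^i)$ and from $\gamma_n^j(\cdot|\Xi_n^j)$ for $j\ne i$. So $(X_n,\Xi_n^{-i},A_n)$ has exactly the weights in (9). In particular, $A_n$ is independent of $X_n^i$. Given also $A_n=a$, the belief $\Xi_{n+1}^i$ therefore has law $Q^i(\cdot|\xi_n^i,a)$, and $\underline\Pi_{n+1}=\underline F(\underline\pi_n,\gamma_n,a)$ by (11). Writing $Y_n:=V_n^i(\underline\Pi_n,\Xi_n^i)$, we obtain from (9) and (10)

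$$\mathbb E\big[R^i(X_n,A_n)+Y_{n+1}\,\big|\,h_n^i\big]=\Phi_n^i(\sigma;\underline\pi_n,\gamma_n,\xi_n^i)\ \le\ V_n^i(\underline\pi_n,\xi_n^i),\tag{17}$$

with equality if $\beta^i=\beta^{*,i}$. Taking expectations gives $\mathbb E\,R^i(X_n,A_n)\le\mathbb E\,Y_n-\mathbb E\,Y_{n+1}$. Since $Y_{T+1}=0$, summing over $n=t,\dots,T$ yields

$$J_t^i(\beta^i;h_t^i)\le V_t^i(\underline\pi_t,\xi_t^i),$$

again with equality if $\beta^i=\beta^{*,i}$. This proves (13), and hence (3).

*Consistency.* Condition (C1) holds by construction and Lemma 1(b). By (15), the revised belief is $\nu_t^j\ell_t^j$. It has mass one by Lemma 1(b) and depends on $a_t$ only through $a_t^j$, which is (C2). Also by Lemma 1(b), $p_t^j$ is the probability of $a_t^j$ under $\nu_t^j$ and $\beta_t^{*,j}$. When it is positive, $\nu_t^j\ell_t^j$ is the Bayesian posterior, which is (C3). ∎

## Appendix C (Proof of Theorem 2)

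Sequential rationality is given by Theorem 1. For $0<\epsilon<1$ put $\epsilon_n:=\epsilon^{2^{T-n}}$, so that $\epsilon_{n-1}=\epsilon_n^2$. Keep $\pi_n^j$, $\gamma_n^j$ and $\xi_n^j$ as in (11), and let player $j$ use

$$\hat\gamma_n^j(\cdot|\xi_n^j):=(1-\epsilon_n)\,\gamma_n^j(\cdot|\xi_n^j)+\epsilon_n/|\mathcal A^j|.$$

This profile is fully mixed and tends to $\beta^*$ as $\epsilon\to0$. Define

$$\hat\ell_n^j(\xi):=\frac{\hat\gamma_n^j(a_n^j|\xi)}{(1-\epsilon_n)p_n^j+\epsilon_n/|\mathcal A^j|},\qquad
\hat\nu_t^j(z_t^j):=\rho_t^j(z_t^j)\prod_{n<t}\hat\ell_n^j(\xi_n^j).$$

The denominators, and the probabilities of player $i$'s own actions, are functions of $h_t^i$. So its posterior at $h_t^i$ is proportional to $\rho_t^i(z_t^i)\prod_{j\ne i}\hat\nu_t^j(z_t^j)$. By (4), it suffices to show that $\hat\nu_t^j\to\nu_t^j$.

Omit $j$. We show by induction that $\hat\nu_n=\nu_n+O(\epsilon_{n-1})$, starting from $\hat\nu_1=\nu_1$. First,

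$$\nu_n\hat\ell_n=\nu_n\ell_n+O(\epsilon_n).$$

This is immediate if $p_n>0$. If $p_n=0$, then $\gamma_n(a_n^j|\xi_n)=0$ wherever $\nu_n>0$, by Lemma 1(b), so $\hat\ell_n=1=\ell_n$ there. Since also $0\le\hat\ell_n\le|\mathcal A^j|/\epsilon_n$, the induction hypothesis gives

$$\hat\nu_n\hat\ell_n=\nu_n\hat\ell_n+O(\epsilon_{n-1}/\epsilon_n)=\nu_n\ell_n+O(\epsilon_n).$$

Multiplying by the kernel (1) and using (15) gives $\hat\nu_{n+1}=\nu_{n+1}+O(\epsilon_n)$. ∎
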